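\documentclass[letter]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,mathtools,bm,amsthm}
\usepackage{enumerate}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bn}{\bm{n}}
\newcommand{\bu}{\bm{u}}

\begin{document}

\title{Soft List Recovery up to Capacity with Reed--Solomon Codes over Prime Fields of Near-Linear Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reeves and Pfister proved a capacity theorem for generalized Reed--Muller codes over a fixed field as the number of variables grows. This paper treats one variable and a growing prime field, that is, Reed--Solomon codes over $\F_q$ of length $N=q^{1-o(1)}$ with arbitrary evaluation points. We prove a worst-case bound on the number of codewords that are likely under any product distribution. At fixed rate $R$, it gives list recovery with subexponential output lists from input lists of size $q^\theta$ for every $\theta<1-R$, which is the capacity bound. It also shows that the codes attain the uniform-input information rate of every memoryless channel with $q$ inputs, up to $o(\log q)$ bits per symbol, and up to $O(\log\log q)$ bits at full length. The block-error rate vanishes at any fixed gap below this rate if distinct inputs are at squared Hellinger distance $q^{-o(1)}$, and on every channel if a short cyclic redundancy check is added. The conclusions fail over fields of square order.
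\end{abstract}

\section{Introduction}

The generalized Reed--Muller (GRM) codes~\cite{KLP} evaluate low-degree polynomials in $m$ variables over $\F_q$. Their blocklength $q^m$ can grow through either parameter. For fixed $q$ and $m\to\infty$, they achieve capacity on erasure channels~\cite{Kudekar} and, by a theorem of Reeves and Pfister~\cite{RP}, on sufficiently symmetric non-binary channels. Prime fields play a special role in~\cite{RP}, because a prime alphabet has no proper nontrivial subgroup at which decoding could stall. Vanishing block-error rates were later obtained for binary~\cite{AS} and non-binary~\cite{Pfister} codes.

The other end of the family, $m=1$ and $q\to\infty$, consists of the Reed--Solomon (RS) codes~\cite{RS}. Here the channel changes with $q$, and its output may leave $q^\theta$ plausible values for each symbol. The proofs in~\cite{RP,AS,Pfister} restrict the code to affine subspaces, so they give nothing when $m=1$. We show that RS codes over prime fields nevertheless achieve capacity, and that no symmetry of the channel or of the evaluation points is needed.

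Throughout, $q$ is prime and $\cC\subseteq\F_q^N$ is an RS code of dimension $k\ge1$ and rate $R=k/N$, with any $N\le q$ distinct evaluation points. Our main result is the following.

\begin{theorem}\label{thm:list}
Let $P_0,\dots,P_{N-1}$ be probability mass functions on $\F_q$ and let $d$ be a positive integer. At most $q^{9d}$ codewords $\bc\in\cC$ satisfy
\begin{equation}\label{eq:cost}
\sum_{i\in[N]}\ln\frac1{P_i(c_i)}\le (N-k)\ln d-8N .
\end{equation}
They can be listed with $q^{O(d)}$ arithmetic operations.
\end{theorem}

When $d$ is close to $q$, the right side of~\eqref{eq:cost} is close to the redundancy $(N-k)\ln q$ of the code. This leads to a coding theorem. Let
\[
\gamma\coloneqq\frac{\ln(q/N)+2\ln\ln q+18}{\ln q},
\]
and note that $\gamma\to0$ if $q\to\infty$ and $N=q^{1-o(1)}$.

\begin{theorem}\label{thm:channel}
Let $W$ be any memoryless channel with input alphabet $\F_q$. Let $I_s$ be its mutual information, in qits, under a uniform input, and let $\beta$ be the least squared Hellinger distance between the output laws of two distinct inputs. Suppose that $k\ge2$, and let $\bY$ be the output for a uniform codeword $\bX\in\cC$.
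\begin{enumerate}[(i)]
\item We have $\frac1N I(\bX;\bY)\ge\min\{R,I_s\}-\gamma$.
\item If $\beta>0$ and $R\le I_s-\gamma-\log_q(1/\beta)$, then the block-MAP error rate of $\cC$ is at most $3(\ln q)^2/N$.
\item If $R\le I_s-\gamma$, then there are polynomials $g,r$ of degree at most $10N/\ln q$ such that the evaluations of $\{r+gf:\deg f<k\}$ form a code of rate $R$ with block-MAP error rate at most $3(\ln q)^2/N$.
\end{enumerate}
\end{theorem}

For a symmetric channel, $I_s$ is the capacity. The code in (iii) is an RS code with a cyclic redundancy check.

\begin{cor}[List recovery]\label{cor:recovery}
Let $R<1$ and let $S_0,\dots,S_{N-1}\subseteq\F_q$ have size at most $\ell$. At most $q^{9d}$ codewords lie in $\prod_iS_i$, where $d=\lceil(e^8\ell)^{1/(1-R)}\rceil$.
\end{cor}

For fixed $R$, $N=q^{1-o(1)}$ and $\ell=q^\theta$, this bound is $\exp(N^{\theta/(1-R)+o(1)})$. It is subexponential whenever $\theta<1-R$. If $\theta>1-R$, then averaging over shifts shows that every code of rate $R$ has at least $q^{(\theta+R-1)N}$ codewords in some such product set.

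\begin{cor}[Covering]\label{cor:cover}
Let $k<N$ and $1\le d\le N$, and let $S_0,\dots,S_{N-1}\subseteq\F_q$ satisfy $\prod_i|S_i|\ge q^{N-k}(e^8q/d)^N$. For all but a fraction $q^{-d}$ of the vectors $\bm y\in\F_q^N$, some codeword has $y_i-c_i\in S_i$ in all but at most $4\sqrt{Nd\ln q}$ positions.
\end{cor}

Section~\ref{sec:examples} shows that Theorem~\ref{thm:channel} is false for fields of square order, that part (ii) needs some condition on $\beta$, and that the exponent $1/(1-R)$ is optimal at rate $1/2$. We do not treat fixed $m\ge2$, and our decoders are not polynomial-time when $\ell$ grows.

The proof finds one differential equation of order $d$ that is satisfied by every likely codeword. We force the equation to vanish to a prescribed order at each pair of a position and a value. The number of linear constraints needed for this grows \emph{exponentially} with the order. The orders should therefore be log-likelihoods, and the zero count for a codeword becomes its information density. The two exponents that arise, one in the constraints and one in the degree of the equation, match to give exactly the term $(N-k)\ln d$. Primality enters only at the end, where it ensures that the equation has few solutions.

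\subsubsection*{Comparison with prior work}
Guruswami--Sudan interpolation~\cite{GS} recovers RS codes from lists of size $\ell<1/R$. Koetter and Vardy~\cite{KV} introduced multiplicities that depend on posterior probabilities. Their constraints grow quadratically with the multiplicity, and for a posterior that is uniform on $\ell$ values they reach rate $1/\ell$. Guruswami and Rudra~\cite{GR} showed that subfields obstruct list recovery over extension fields.

The closest work is the recent proof by Brakensiek, Chen, Putterman, Zhang, and Zheng~\cite{BCPZZ}, and by Jeronimo~\cite{Jeronimo}, that RS codes over prime fields can be list decoded from Hamming errors up to capacity in polynomial time. We take three ideas from~\cite{BCPZZ}: interpolation with unobserved derivatives as variables, the Taylor substitution of Section~\ref{sec:local}, and a weight constraint on the derivative variables. Their polynomial-time setting uses a constant number of derivatives.

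What is added here is the logarithmic choice of multiplicities and a constraint count that is accurate enough to reach the Shannon limit with $d$ nearly as large as $N$. The equation then has degree larger than the characteristic. Lemma~\ref{lem:roots} adapts Kopparty's power-series method~\cite{Kopparty} to that situation. Pruning a list with a hash, as in Theorem~\ref{thm:channel}(iii), is standard~\cite{Guruswami}.

\subsubsection*{Notation}
We write $[N]=\{0,\dots,N-1\}$ and $x_+=\max\{x,0\}$. Vectors are in boldface. As in~\cite{RP}, rates, entropies and mutual informations are in qits (base $q$). Natural logarithms are always written $\ln$.

\section{Channels}\label{sec:channels}

\subsection{Posterior Costs}

Let $W_x$ be the output law for input $x$ and put $\bar W=\sum_xW_x$. Following~\cite{RP}, we use the canonical map $\phi_x=dW_x/d\bar W$. Under a uniform input, $\phi_x(y)$ is the posterior probability of $x$ given $y$. We write
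\[
h\coloneqq(1-I_s)\ln q
\]
for the conditional entropy of that input in nats.

\begin{definition}
The \emph{cost} of $\bc\in\F_q^N$ under $P_0,\dots,P_{N-1}$ is the left side of~\eqref{eq:cost}. Its \emph{posterior cost} is its cost under $P_i(x)=\phi_x(Y_i)$.
\end{definition}

\begin{lemma}\label{lem:typical}
Suppose that $\ln q\ge3$ and that the inputs $X_i$ are uniform and pairwise independent. The posterior cost $\Lambda$ of $\bX$ has mean $Nh$ and variance at most $2N(\ln q)^2$. In particular,
\[
\Pr[\Lambda>N(h+1)]\le 2(\ln q)^2/N .
\]
\end{lemma}

\subsection{Separation of Inputs}

The parameter in Theorem~\ref{thm:channel} is
\[
\beta\coloneqq\min_{x\ne x'}\frac12\int\big(\sqrt{\phi_x}-\sqrt{\phi_{x'}}\big)^2\,d\bar W .
\]
By the Bhattacharyya bound, a fixed word that differs from the transmitted word in $s$ positions is at least as likely as it with probability at most $(1-\beta)^s$.

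\begin{remark}
The prime-field theorem of~\cite{RP} assumes that the least eigenvalue $\lambda_{\min}$ of the overlap matrix $(\int\phi_x\phi_{x'}\,d\bar W)_{x,x'}$ is positive. For $x\neq x'$ we have $2\lambda_{\min}\le\int(\phi_x-\phi_{x'})^2d\bar W$ and $(\sqrt{\phi_x}+\sqrt{\phi_{x'}})^2\le2$. Hence $\beta\ge\lambda_{\min}/2$.
\end{remark}

\section{Codes}\label{sec:codes}

\subsection{Reed--Solomon Codes}

For distinct $\alpha_0,\dots,\alpha_{N-1}\in\F_q$, the code is
\[
\cC=\{(f(\alpha_i))_{i\in[N]}: f\in\F_q[z],\ \deg f<k\}.
\]
We identify a codeword with its polynomial. Distinct codewords differ in more than $N-k$ positions. If $k\ge2$, the symbols of a uniform codeword are uniform and pairwise independent. The dual code $\cC^\perp$ is an RS code of dimension $N-k$ with each coordinate multiplied by a nonzero constant.

Multiplying or translating a coordinate only relabels $P_i$. Thus any count that holds for all choices of the $P_i$ also holds for such rescaled codes and for cosets.

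\subsection{Differential Polynomials}

The Hasse derivatives of $f$ are defined by
\[
f(z+t)=\sum_{j\ge0}f^{[j]}(z)\,t^j .
\]
For $Q\in\F_q[z,u_0,\dots,u_d]$, let
\[
Q[f]\coloneqq Q(z,f,f^{[1]},\dots,f^{[d]}).
\]
The \emph{$k$-degree} of $Q$ is its weighted degree when $z$ has weight $1$ and every $u_j$ has weight $k$. It bounds $\deg Q[f]$ for all $f\in\cC$.

\begin{lemma}\label{lem:roots}
If $Q\ne0$ has $k$-degree less than $q^4$, then at most $q^{8d+12}$ polynomials $f\in\cC$ satisfy $Q[f]=0$. They can be listed with $q^{O(d)}$ operations.
\end{lemma}

\subsection{Local Vanishing}\label{sec:local}

For an exponent vector $\bn=(n_1,\dots,n_d)$, write
\[
\bu^{\bn}=\prod_{j=1}^du_j^{n_j},\qquad |\bn|=\sum_{j=1}^d n_j,\qquad w(\bn)=\sum_{j=1}^d jn_j .
\]

\begin{definition}\label{def:order}
Given $\alpha,a\in\F_q$, introduce variables $t,v$ and substitute
\begin{equation}\label{eq:subst}
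z=\alpha+t,\qquad u_0=a+v-\sum_{j=1}^d(-t)^ju_j
\end{equation}
in $Q$. We say that $Q$ has \emph{order at least $\mu$ at $(\alpha,a)$} if every monomial $t^sv^b\bu^{\bn}$ in the result has $s+(d+1)b\ge\mu$.
\end{definition}

\begin{lemma}\label{lem:local}
If $Q$ has order at least $\mu$ at $(\alpha,a)$ and $f(\alpha)=a$, then $(z-\alpha)^\mu$ divides $Q[f]$.
\end{lemma}

\section{Main Results}\label{sec:main}

\subsection{Interpolation with Exponential Constraint Counts}

Fix $d\ge2$ and put
\[
M=d^2,\qquad V=(dM)^d/(d!)^2 .
\]
The derivative variables are allowed the exponents in
\[
\Gamma=\{\bn: w(\bn)\le dM,\ |\bn|\le M(\ln d+3)\}.
\]
The next lemma says that the restriction on $|\bn|$ removes only a constant fraction of the exponents, and that raising the weight limit by $s$ multiplies their number by at most a constant times $e^{s/M}$. The same $M$ appears in both statements.

\begin{lemma}\label{lem:count}
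We have $|\Gamma|\ge V/2$. For every $s\ge0$,
\[
|\{\bn: w(\bn)\le dM+s\}|\le Ve^{1+s/M}.
\]
\end{lemma}

Comparing unknowns with constraints gives the following.

\begin{lemma}\label{lem:interp}
Let $\mu_{i,a}$, for $i\in[N]$ and $a\in\F_q$, be nonnegative integers with
\begin{equation}\label{eq:budget}
\sum_{(i,a):\,\mu_{i,a}>0}e^{\mu_{i,a}/M}\le\frac{Nd}{11}.
\end{equation}
Then some nonzero $Q$ of $k$-degree less than $M(k\ln d+5N)$ has order at least $\mu_{i,a}$ at every $(\alpha_i,a)$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:list}}

If $\ln d<8$, no word satisfies~\eqref{eq:cost}. If $d>N$, the whole code has at most $q^{9d}$ words. So assume that $e^8\le d\le N$, and set
\[
\mu_{i,a}=\big\lfloor M\ln\big(dP_i(a)/11\big)\big\rfloor_+ ,
\]
with $\mu_{i,a}=0$ if $P_i(a)=0$. Whenever $\mu_{i,a}>0$, we have $e^{\mu_{i,a}/M}\le dP_i(a)/11$. Hence~\eqref{eq:budget} holds, and Lemma~\ref{lem:interp} provides $Q$.

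Let $f$ be a codeword that satisfies~\eqref{eq:cost}. Then
\begin{align*}
\sum_i\mu_{i,f(\alpha_i)}
&\ge M\Big(N\ln\frac d{11}-(N-k)\ln d+8N\Big)-N\\
&\ge M(k\ln d+5N),
\end{align*}
because $\ln11+1/M<3$. By Lemma~\ref{lem:local}, $Q[f]$ is divisible by a polynomial of at least this degree, which exceeds the $k$-degree of $Q$. Therefore $Q[f]=0$.

The $k$-degree of $Q$ is less than $q^3(\ln q+5)<q^4$. Lemma~\ref{lem:roots} now bounds the number of such $f$ by $q^{8d+12}\le q^{9d}$. The polynomial $Q$ is found by solving a linear system of size $q^{O(d)}$, so the same lemma gives the algorithm. \qed

\medskip
Splitting the code into cosets extends the bound to all thresholds. For comparison, at most $e^T$ words have cost at most $T$, so a uniformly random translate of $\cC$ contains at most $e^Tq^{k-N}$ of them on average.

\begin{lemma}\label{lem:all}
For $1\le d\le N$, $T\ge0$ and any $P_0,\dots,P_{N-1}$, the number of codewords of cost at most $T$ is at most
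\[
q^{10d}\max\big\{1,\ e^Tq^{k-N}(e^8q/d)^N\big\}.
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:channel}}

There is nothing to prove unless $\gamma<1$. This inequality gives $q\ge N>e^{18}(\ln q)^2$, which we use freely. In particular, $\ln\ln q\ge1$.

\paragraph*{Part (i)}
Let $d=\lceil N/\ln q\rceil$, so that
\begin{equation}\label{eq:qd}
\ln(q/d)\le\ln(q/N)+\ln\ln q .
\end{equation}
Let $A=\min\{\lceil\Lambda/\ln q\rceil,N\}$. Given $(\bY,A)$, Lemma~\ref{lem:all} confines $\bX$ to a set whose size has base-$q$ logarithm at most
\[
10d+(A+k-N)_++N\,\frac{8+\ln(q/d)}{\ln q}.
\]
When $A=N$, this holds with the whole code as the set. By Lemma~\ref{lem:typical},
\[
\E(A+k-N)_+\le N(R-I_s)_++1+\sqrt{2N}.
\]
Also $H(A)\le2$ and $10d\le10N/\ln q+10$. With~\eqref{eq:qd}, these bounds give
\begin{align*}
H(\bX\,|\,\bY)&\le N(R-I_s)_++N\gamma\\
&\qquad-\frac{N\ln\ln q}{\ln q}+13+\sqrt{2N}.
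\end{align*}
The last three terms have a negative sum. Subtracting from $H(\bX)=NR$ proves (i).

\paragraph*{Part (ii)}
Put $\kappa=1-R$ and
\[
x=\frac{\beta\kappa N}{200(\ln q)^2},\qquad d=\lfloor x\rfloor,\qquad s=\Big\lfloor\frac N{\ln q}\Big\rfloor .
\]
The hypothesis says that $\kappa\ln q\ge h+\gamma\ln q+\ln(1/\beta)$. Since $\ln400<6$ and $\kappa\ln(1/\kappa)<1$,
\[
\kappa\ln\frac x2\ge\kappa\ln q-\ln\frac{400\,q(\ln q)^2}{\beta N}-1\ge h+11 .
\]
Thus $x\ge2$ and $d\ge x/2$, so that
\begin{equation}\label{eq:dchoice}
\kappa\ln d\ge h+11 .
\end{equation}
Let $\cL$ be the set of codewords of cost at most $N(h+3)$ under $P_i(a)=\frac12\phi_a(Y_i)+\frac1{2q}$. By~\eqref{eq:dchoice} and Theorem~\ref{thm:list}, $|\cL|\le q^{9d}$.

Choose a uniform $s$-element set $J\subseteq[N]$, independently of $(\bX,\bY)$, and define
\[
\cL_J=\Big\{\bc\in\cC:\sum_{i\notin J}\ln\frac1{\phi_{c_i}(Y_i)}\le N(h+1)\Big\}.
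\]
A word in $\cL_J$ has cost at most $N\ln2+N(h+1)+s\ln q$ under the $P_i$. Hence $\cL_J\subseteq\cL$. Note that $\cL$ does not depend on $J$, and $\cL_J$ does not depend on the outputs indexed by $J$.

The decoder returns the word of $\cL_J$ with the largest likelihood on $J$. It can fail only in one of three ways.
\begin{enumerate}
\item We have $\bX\notin\cL_J$. By Lemma~\ref{lem:typical}, this has probability at most $2(\ln q)^2/N$.
\item Some word of $\cL\setminus\{\bX\}$ differs from $\bX$ in fewer than $\kappa s/2$ positions of $J$. Condition on $(\bX,\bY)$. Each such word differs from $\bX$ in more than $\kappa N$ positions, so the Chernoff bound for sampling without replacement~\cite{Hoeffding} gives probability at most $q^{9d}e^{-\kappa s/8}$.
\item Some word of $\cL_J$ differs from $\bX$ in at least $\kappa s/2$ positions of $J$ and is at least as likely on $J$. Condition on $J$, $\bX$ and the outputs outside $J$. The probability is at most $q^{9d}(1-\beta)^{\kappa s/2}$.
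\end{enumerate}
Since $s\ge N/(2\ln q)$, we have $\beta\kappa s/8\ge12d\ln q$. The last two probabilities therefore sum to at most $2q^{-3d}\le1/N$. The block-MAP decoder is at least as good as this randomized decoder, which proves (ii).

\paragraph*{Part (iii)}
Let $d=\lceil N/\ln q\rceil$, $s=9d+3$ and $K=k+s$. Then $s\ln q\le10N$, and the hypothesis gives
\[
(N-K)\ln q\ge N(h+\gamma\ln q-10)>0 .
\]
Together with~\eqref{eq:qd}, this implies $(N-K)\ln d\ge N(h+9)$.

Transmit a uniform polynomial $F$ of degree less than $K$. By Theorem~\ref{thm:list}, at most $q^{9d}$ such polynomials have posterior cost at most $N(h+1)$. By Lemma~\ref{lem:typical}, this list omits $F$ with probability at most $2(\ln q)^2/N$.

Independently, choose a uniform monic irreducible $g$ of degree $s$, and reveal $g$ and $r=F\bmod g$ to the decoder. There are at least $q^s/(2s)$ choices of $g$. A nonzero polynomial of degree less than $N$ is divisible by at most $N/s$ of them. Hence the probability that another member of the list has remainder $r$ is at most $2Nq^{9d-s}\le1/N$.

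Given $(g,r)$, the polynomial $F$ is uniform on $\{r+gf:\deg f<k\}$. Some pair $(g,r)$ does at least as well as the average, and (iii) follows. \qed

\begin{remark}
In part (ii), the list $\cL$ can be computed using the least $d$ that satisfies~\eqref{eq:dchoice}. For fixed $R<I_s$ and $N=q^{1-o(1)}$, the decoder then uses $\exp(N^{(1-I_s)/(1-R)+o(1)})$ operations, given the posteriors.
\end{remark}

\subsection{Proofs of Corollaries~\ref{cor:recovery} and~\ref{cor:cover}}

For Corollary~\ref{cor:recovery}, we may assume that the sets are nonempty. Take $P_i$ uniform on $S_i$. A word in $\prod_iS_i$ has cost at most $N\ln\ell\le(N-k)\ln d-8N$, so Theorem~\ref{thm:list} applies.

For Corollary~\ref{cor:cover}, let the $Z_i$ be independent and uniform on $S_i$, and let $\bX$ be an independent uniform codeword. Put $\omega_i(a)=|\E e^{2\pi\mathrm{i}aZ_i/q}|^2$. Parseval's identity shows that $P_i=|S_i|\omega_i/q$ is a probability mass function, and that
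\[
\sum_{\bm y}\Pr[\bX+\bm Z=\bm y]^2=q^{-N}\sum_{\bc\in\cC^\perp}\prod_i\omega_i(c_i).
\]
Let $T_0=\sum_i\ln(q/|S_i|)$. A dual word of cost $T$ contributes $e^{T_0-T}\le1$ to the last sum.

By Lemma~\ref{lem:all} for $\cC^\perp$ and the hypothesis on the $S_i$, at most $q^{10d}e^{T-T_0}$ dual words have cost at most $T$, for every $T\ge T_0$. The $n$-th largest contribution is therefore at most $q^{10d}/n$. So the sum is at most $q^{10d}(1+N\ln q)\le q^{12d}$. By Cauchy--Schwarz, the set $\cC+\prod_iS_i$ has density at least $q^{-12d}$.

Let $D$ be the Hamming distance from a uniform vector to this set. McDiarmid's inequality~\cite{McDiarmid} bounds each tail of $D-\E D$ at distance $\tau$ by $e^{-2\tau^2/N}$. Since $\Pr[D=0]\ge q^{-12d}$, the lower tail gives $\E D\le\sqrt{6Nd\ln q}$. The upper tail with $\tau^2=\frac12Nd\ln q$ finishes the proof. \qed

\subsection{The Role of the Assumptions}\label{sec:examples}

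All three examples use $N=q$. The first two are of the type used in~\cite{GR}.

\begin{example}[Primality]
Let $q=p^2$. Consider the channel that outputs the coset $x+\F_p$ and, with probability $\eta$, also reveals $x$. It has $I_s=(1+\eta)/2$ and $\beta=\eta$.

Let $n=\lceil k/(p+1)\rceil$. There are $p^{n^2}$ polynomials $\sum_{i,j\in[n]}a_{ij}z^{i+pj}$ with $a_{ji}=a_{ij}^p$. They have degree less than $k$ and take all their values in $\F_p$. Each revealed symbol adds at most half a qit to the information in the cosets, so
\[
\tfrac1NH(\bX\,|\,\bY)\ge\tfrac12\big(n^2/N-\eta\big)=\tfrac12(R^2-\eta)+o(1).
\]
Parts (i) and (ii) of Theorem~\ref{thm:channel} thus fail whenever $\sqrt\eta<R<1/2$.
\end{example}

\begin{example}[List size]
Let $q$ be an odd prime, $k=(q+1)/2$ and $1\le n\le k$. The polynomials $(z-j)^{(q-1)/2}$, for $j\in[n]$, are linearly independent by the Vandermonde determinant. They take values in $\{0,\pm1\}$.

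By Hoeffding's inequality and a union bound, at least half of their $2^n$ signed sums take only values of absolute value at most $\sqrt{2n\ln(4q)}$. Hence input lists of size $\ell=O(\sqrt{n\ln q})$ can contain $2^{n-1}$ codewords. Corollary~\ref{cor:recovery} gives the upper bound $\exp(O(\ell^2\ln q))$, so its power of $\ell$ cannot be lowered at this rate.
\end{example}

\begin{example}[Separation]
Let $L=\lfloor q^{3/4}\rfloor$, and consider additive noise with mass $\frac2L\sin^2(\pi a/L)$ at $a\in[L]$. Then $I_s\ge1/4$. The output laws of the codewords $f$ and $f+1$ have Bhattacharyya coefficient $\cos^N(\pi/L)\to1$. The block-error rate of $\cC$ is therefore at least $1/2-o(1)$ at every rate.
\end{example}

\appendices

\section{Proofs of Results in Section~\ref{sec:channels}}

\begin{proof}[Proof of Lemma~\ref{lem:typical}]
The variables $\Lambda_i=-\ln\phi_{X_i}(Y_i)$ are nonnegative and pairwise independent, and each has mean $h$. Given $Y_i$, the inputs with posterior below $e^{-\tau}$ have total probability at most $qe^{-\tau}$. Therefore
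\begin{align*}
\E\Lambda_i^2&\le\int_0^\infty2\tau\min\{1,qe^{-\tau}\}\,d\tau\\
&=(\ln q)^2+2\ln q+2\le2(\ln q)^2 .
\end{align*}
The variances add, and Chebyshev's inequality gives the tail bound.
\end{proof}

\section{Proofs of Results in Section~\ref{sec:codes}}

\begin{proof}[Proof of Lemma~\ref{lem:roots}]
Write $\partial_j=\partial/\partial u_j$. We construct nonzero polynomials $Q_0=Q,Q_1,\dots$, and stop at the first one that involves no $u_j$. There are two kinds of step.
\begin{enumerate}[(a)]
\item If some $\partial_jQ_i$ is a nonzero polynomial, let $Q_{i+1}$ be one such derivative.
\item Otherwise, every exponent of every $u_j$ in $Q_i$ is a multiple of $q$. Since the coefficients lie in the prime field, we can write $Q_i=\sum_{l\in[q]}z^lB_l^q$ with polynomials $B_l$. Let $Q_{i+1}$ be a nonzero $B_l$.
\end{enumerate}
Each step lowers the total degree in the $u_j$ and does not raise the $k$-degree. So there are fewer than $q^4$ steps.

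In a step of kind (b), $Q_i[f]=0$ implies $Q_{i+1}[f]=0$. This is because $z^lB_l[f]^q$ involves only powers of $z$ congruent to $l$ modulo $q$.

Let $f\in\cC$ satisfy $Q[f]=0$. The last polynomial of the sequence does not vanish on $f$. So there is an $i$ with $Q_i[f]=0$ and $Q_{i+1}[f]\ne0$, and this step is of kind (a). Let $j$ be the largest index for which $G=(\partial_jQ_i)[f]$ is nonzero. Since $\deg G<q^4$, there is $\xi\in\F_{q^4}$ with $G(\xi)\ne0$. Give $f$ the label
\[
\big(i,\ \xi,\ f^{[0]}(\xi),\dots,f^{[2d]}(\xi)\big).
\]
There are at most $q^{4+4+4(2d+1)}=q^{8d+12}$ labels. We show that different solutions have different labels.

Put $t=z-\xi$. Let $2d<n<q$, and let $\delta=ct^n+O(t^{n+1})$ be a polynomial over $\F_{q^4}$. Every $\delta^{[l]}$ with $l\le d$ is divisible by $t^{n-d}$. Expanding $Q_i$ to first order gives
\[
Q_i[f+\delta]=\sum_{l\le j}(\partial_lQ_i)[f]\,\delta^{[l]}+O(t^{2(n-d)}).
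\]
The terms with $l<j$ are divisible by $t^{n-j+1}$. So is the remainder, because $2(n-d)>n$. Hence
\begin{equation}\label{eq:lift}
Q_i[f+\delta]\equiv c\binom njG(\xi)\,t^{n-j}\pmod{t^{n-j+1}}.
\end{equation}
As $q$ is prime and $j\le n<q$, the binomial coefficient is nonzero in $\F_q$.

Suppose that a solution $\tilde f\ne f$ has the same label. Then $\delta=\tilde f-f$ has degree less than $k\le q$, so it has the above form for some $n$ and some $c\ne0$. Now~\eqref{eq:lift} contradicts $Q_i[\tilde f]=0$.

For the algorithm, try every label and every $j$. Suppose that $f_{<n}=f\bmod t^n$ is known, where $n>2d$. By~\eqref{eq:lift}, the next coefficient of $f$ is the unique $c'\in\F_{q^4}$ for which $t^{n-j+1}$ divides $Q_i[f_{<n}+c't^n]$. We abandon a trial if there is no unique choice, and we check each final candidate directly. All of this takes $q^{O(d)}$ operations.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
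With $t=z-\alpha$, the definition of the Hasse derivatives gives
\[
a=f(z-t)=\sum_{j\ge0}(-t)^jf^{[j]}(z).
\]
Thus~\eqref{eq:subst} holds with $u_j=f^{[j]}(z)$ and
\[
v=-\sum_{j>d}(-t)^jf^{[j]}(z).
\]
This value of $v$ is divisible by $t^{d+1}$. Each monomial $t^sv^b\bu^{\bn}$ therefore becomes a multiple of $t^{s+(d+1)b}$, and hence of $t^\mu$.
\end{proof}

\section{Proofs of Results in Section~\ref{sec:main}}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
The simplex $\Delta(B)=\{\bm x\in\mathbb R_{\ge0}^d:\sum_jjx_j\le B\}$ has volume $B^d/(d!)^2$. In particular, $\Delta(dM)$ has volume $V$.

The unit cubes $\bn+[0,1)^d$ with $w(\bn)\le dM+s$ are disjoint. They lie in $\Delta(dM+s+M)$, because $d(d+1)/2\le M$. Their number is therefore at most
\[
V\Big(1+\frac{s+M}{dM}\Big)^d\le Ve^{1+s/M}.
\]

For the lower bound, let $\bm x$ be uniform on $\Delta(dM)$. The variables $jx_j/(dM)$ are $d$ of the $d+1$ coordinates of a uniform point in the probability simplex. They have mean $1/(d+1)$, variance $d/((d+1)^2(d+2))\le d^{-2}$, and negative covariances. It follows that
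\[
\E\sum_jx_j\le M(\ln d+1),\qquad \operatorname{Var}\sum_jx_j\le\frac{\pi^2}6M^2 .
\]
By Chebyshev's inequality, $\sum_jx_j\le M(\ln d+3)$ with probability at least $1-\pi^2/24>1/2$. Rounding such a point down gives an element of $\Gamma$. The unit cubes of $\Gamma$ thus cover volume at least $V/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:interp}]
We seek $Q$ in the span of the monomials
\[
z^lu_0^{n_0}\bu^{\bn},\qquad l\in[NM],\quad n_0\in[M],\quad\bn\in\Gamma .
\]
Their $k$-degrees are less than
\[
NM+kM(\ln d+4)\le M(k\ln d+5N).
\]
By Lemma~\ref{lem:count}, there are at least $NM^2V/2$ of them.

Apply the substitution~\eqref{eq:subst} to one of these monomials. Every new factor $u_j$ comes with a factor $t^j$. Each resulting monomial $t^sv^b\bu^{\bn'}$ therefore has $w(\bn')\le dM+s$.

To impose order at least $\mu\ge1$ at a point, we set to zero the coefficients of the monomials with $s+(d+1)b<\mu$. For $s=\mu-j$, where $1\le j\le\mu$, there are at most $1+j/d$ values of $b$. By Lemma~\ref{lem:count}, the number of these homogeneous linear constraints is at most
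\begin{align*}
\sum_{j=1}^{\mu}\Big(1+\frac jd\Big)Ve^{1+(\mu-j)/M}
&\le eVe^{\mu/M}\Big(M+\frac{M^2}d\Big)\\
&\le\frac{2eM^2V}d\,e^{\mu/M}.
\end{align*}
Here we used
\begin{align*}
\sum_{j\ge1}e^{-j/M}&=\frac1{e^{1/M}-1}\le M,\\
\sum_{j\ge1}je^{-j/M}&=\frac1{4\sinh^2(1/(2M))}\le M^2 .
\end{align*}
By~\eqref{eq:budget}, the total number of constraints over all $(i,a)$ is at most $\frac{2e}{11}NM^2V$. Since $2e/11<1/2$, there are fewer constraints than unknowns, and a nonzero solution exists.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:all}]
If $T+8N\ge N\ln d$, the stated bound is at least $q^k$ and there is nothing to prove. Otherwise, put $x=(T+8N)/\ln d$, so that $x<N$. If $x\le N-k$, Theorem~\ref{thm:list} applies directly.

In the remaining case, let $k'=\lfloor N-x\rfloor$, so that $0\le k'<k$. Split $\cC$ into $q^{k-k'}$ cosets of the RS code of dimension $k'$. We have $T\le(N-k')\ln d-8N$. Each coset therefore has at most $q^{9d}$ words of cost at most $T$; this is Theorem~\ref{thm:list} if $k'\ge1$ and is trivial if $k'=0$. The total is at most $q^{10d}q^{k-N}q^x$. Finally,
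\[
q^x=d^x(q/d)^x\le e^{T+8N}(q/d)^N. \qedhere
\]
\end{proof}

\end{document}
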